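# Audited Disclosure: When a Private Benchmark Can Incentivize Capability Coverage Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

A private benchmark rewards broad capability only while the model developer is unsure which tasks it contains, and published scores erode that uncertainty. Truong, Wang, Haber and Koyejo describe the result as a tradeoff among score variance, information leakage and benchmark correction. We determine when this tradeoff can be escaped. We propose *audited disclosure*: the developer lists its model's failures, is scored on that list, and is delisted if a secret task contradicts it. A rational developer then picks the socially optimal model in every round, the score equals social utility, and nothing leaks. This holds even if the benchmark is biased and never updated. We find the sharp threshold for the penalty this requires. Below it, no mechanism gives exact scores for even one round.

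We then prove that a long list is unavoidable. Suppose reports are much shorter than the number of tasks. Under every prior and every interactive mechanism with bounded scores, $n$ secret tasks sustain a small mean squared error $v$ against a myopic developer for only $O(n^2v+n)$ rounds in the worst case. Up to logarithms, this is what a representative benchmark achieves with no reports at all.

## 1 Introduction

Benchmark scores direct investment in AI, yet an evaluator can test only a small part of what society needs from a model. Developers often know much more. Truong et al. [20] model this asymmetry and show that secrecy helps: a developer who does not know the test must prepare for every task it considers plausible.

Their guarantee has three limits. Exact alignment needs the developer's belief about the test to equal the distribution of social relevance. Scores are noisy. Repeated evaluation also teaches the developer what is really tested, so the evaluator must keep correcting its benchmark. Their analysis bounds misalignment for one family of sampling mechanisms, which leaves the basic question open: *Must a private benchmark use up its secrecy in order to provide incentives?*

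The answer depends on how much the developer is asked to report. If it itemizes its failures, the secret tasks are needed only to check the list. An honest list passes whichever tasks are secret, so passing reveals nothing. If the developer gives only a summary, we show that incentives can come only from making the outcome sensitive to the secret tasks, and that this sensitivity reveals them. Our contributions are as follows.

1. We give a mechanism with **zero misalignment, zero variance and zero leakage over an infinite horizon**. With a large enough finite penalty, it needs only that the developer considers each task a possible test.
2. We find the **sharp penalty threshold for exact evaluation** among all mechanisms, and give an error bound for arbitrary beliefs that does not grow with time.
3. We prove a **variance–leakage law for every mechanism with short reports**. It covers arbitrary priors, interaction and discounting, and is tight up to logarithms for myopic developers. This is our main technical result.
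4. We conclude that, for fixed benchmark size, the **report length needed for permanent evaluation is linear in the number of tasks**. A low rank latent factor structure reduces it to a few numbers per round.

### 1.1 Related work

**Strategic evaluation.** Our starting point is [20]. Opacity as a remedy for gaming goes back to Lazear [14] and Ederer et al. [8]. Recent work treats item weighting as a principal–agent problem [12] and simulates ecosystems with private benchmarks [7]. Our impossibility result is close in spirit to the impermanence of reputations under imperfect monitoring [5].

**Self-reporting and verification.** The ingredients of our mechanism are known. Audited self-reporting appears in law enforcement [13] and in competence reporting [15]. Secret samples certify upper bounds on set sizes [1, 9], and customers check an exchange's total liabilities by checking their own entries [6]. Rational proofs [3] pay a prover to be honest. Azar et al. [2] combine payments and inspections for approximate counting, with a verifier who can inspect any item it is shown. Our evaluator can inspect only one fixed secret set and must reuse it indefinitely. We add the threshold and the permanent guarantee for that setting.

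**Holdout reuse.** Fingerprinting attacks defeat any unaided holdout after about $n^2$ adaptive queries [11, 19]. Gribelyuk et al. [10] recently obtained the matching dependence on accuracy. With no reports, our lower bound essentially recovers this known limit, and we borrow the idea of drawing queries with a random mean.

Advice appears to remove the limit. Checking $T$ claimed answers takes only $O(\log T)$ samples at fixed accuracy [17], because checks that keep returning the expected verdict leak little [16, 18]. We use that observation too. However, those guarantees do not make accurate claims a best response. We show that when the claimant is paid the published score, short claims bring the quadratic limit back. The proof uses a Hellinger inequality from communication complexity [4].

## 2 The Evaluation Game with Reports

We add messages to the repeated game of [20]. Proofs are deferred to the appendices.

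Let $\mathcal F$ be a finite set of tasks and $\mu$ a social relevance distribution on it, with $\mu(f)>0$ for all $f$. A model $\theta$ has result $f(\theta)\in[0,1]$ on task $f$. Its social utility is
$$u(\theta)=\sum_{f\in\mathcal F}\mu(f)f(\theta).$$

**Assumption 2.1** (Information). *The evaluator holds a secret set $S\subseteq\mathcal F$ of at most $n$ tasks. For $f\in S$, it knows $\mu(f)$, can compute $f(\theta)$ for a submitted model, and recognizes $f$ when the developer names it. It learns anything else about a model only through messages. The developer knows $\mu$ and all results $f(\theta)$, and has a prior $\Pi$ over $S$.*

The evaluator's knowledge of $\mu$ on $S$ is from Assumption 2.1 of [20]. A fully aware developer is the setting of their Theorem 3.5. We write
$$\pi(f)=\Pi(f\in S),\qquad m(A)=\Pi(S\cap A=\emptyset).$$
Probabilities take $S\sim\Pi$ unless stated otherwise.

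**Definition 2.2** (Evaluation game with reports). *The evaluator commits to a mechanism, which may keep private state and make an opening announcement. In each round $t=1,2,\dots$:*

1. *An **environment** shows the developer a menu $\Theta_t$ of feasible models, on which $u$ attains a maximum. The menu may depend on fresh randomness and on the history of menus, submissions, messages and scores.*
2. *The **developer** submits $\theta_t\in\Theta_t$, and the evaluator observes its results on $S$.*
3. *The two exchange messages. The **evaluator** then publishes a score $r_t$, which is the developer's payoff.*

The misalignment in round $t$ is $\Delta_t=\max_{\Theta_t}u-u(\theta_t)$.

A developer's strategy gives the law of each move as a function of the history. With discount factor $\beta\in(0,1)$, a *best response* maximizes $\mathbb E\sum_t\beta^{t-1}r_t$. With $\beta=0$ the developer is *myopic*, as in [20], and a best response maximizes the conditional expectation of the current score in every round.

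An environment is *neutral* if $\mathbb E\max_{\Theta_t}u$ does not depend on the developer's strategy, for any $t$. A fixed model space is neutral, as is any exogenous process of technical progress.

## 3 Permanent Alignment via Audited Disclosure

A list of successes could be padded with invented tasks that the evaluator cannot check. Padding a list of failures only lowers the score. The only profitable lie is then to understate a real failure, and any real task might be secret.

**Definition 3.1** (Audited disclosure with penalty $\kappa\ge0$). *In round $t$ the developer reports weights $\nu_t(f)\ge0$ of total at most $1$, with unlisted tasks given weight $0$. Task $f$ is **understated** if $\nu_t(f)<\mu(f)(1-f(\theta_t))$. If no task in $S$ has been understated in rounds $1,\dots,t$, then*
$$r_t=1-\sum_f\nu_t(f).$$
*Otherwise the developer is **delisted** and $r_t=-\kappa$.*

A report is *truthful* if $\nu_t(f)=\mu(f)(1-f(\theta_t))$ for all $f$. The evaluator needs no knowledge of tasks outside $S$. Publishing $(r_t+\kappa)/(1+\kappa)$ gives the same incentives with scores in $[0,1]$. Define
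$$\kappa^*(\Pi)=\max_{\emptyset\ne A\subseteq\mathcal F}\ \mu(A)\,\frac{m(A)}{1-m(A)}\ \in[0,\infty].$$

**Theorem 3.2** (Sharp threshold for exact evaluation).

*(a) Let $\kappa>\kappa^*(\Pi)$, and suppose the developer is myopic or the environment is neutral. Under audited disclosure, maximizing $u$ and reporting truthfully is a best response, and every best response does so almost surely. Hence, whichever set $S$ the evaluator actually holds,*
$$\Delta_t=0\quad\text{and}\quad r_t=u(\theta_t)\qquad\text{for all }t,$$
*and the law of the history does not depend on $S$.*

*(b) Let $0\le\kappa<\kappa^*(\Pi)$. Take any one-round mechanism with scores at least $-\kappa$, even one designed with knowledge of $\mu$ and $\Pi$. There is a menu $\{\theta\}$ for which no best response gives $r_1=u(\theta)$ almost surely.*

Part (a) does not require the developer's belief to be correct. An evaluator with no tasks in some domain sustains full coverage of that domain, because the developer never finds out. The required penalty is often small.

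**Proposition 3.3** (Size of the penalty). *The threshold $\kappa^*(\Pi)$ is finite if and only if $\pi(f)>0$ for all $f$. If $\pi\ge n\mu/\lambda$ pointwise, then $\kappa^*<\lambda$. If $\Pi$ is the law of $n$ independent draws from a distribution that is at least $\mu/\lambda$ pointwise, then $\kappa^*\le\lambda/n$.*

Exact one-shot alignment in [20] assumes $\pi/n=\mu$. For that belief, $\kappa=1$ gives exact alignment forever. Every other belief with full support needs only a different finite penalty.

### 3.1 Imperfect Beliefs and Partial Awareness

A developer may be sure that some tasks are untested. We measure this by the *coverage deficit*
$$\delta(\Pi)=\max_{A\subseteq\mathcal F}\big[\mu(A)-(1-m(A))\big].$$

**Theorem 3.4** (Arbitrary beliefs). *Use audited disclosure with $\kappa=2$ against a myopic developer, in any environment. With probability at least $1-\delta(\Pi)$, the developer is never delisted and*
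$$\max_{\Theta_t}u\ \le\ r_t\ \le\ u(\theta_t)+2\delta(\Pi)\qquad\text{for all }t.$$
*Conversely, for every one-round mechanism with scores in $[0,1]$, some model's best-response expected score differs from its utility by at least $\delta(\Pi)/2$. If $|S|=n$ always, then $\delta(\Pi)\le\mathrm{TV}(\mu,\pi/n)$.*

Thus a total variation guarantee, which [20, Theorem 2.7] gives for one round, can be kept for all rounds without correction.

**Remark 3.5** (Partial awareness). Suppose a myopic developer knows only $\mathcal F_M\subset\mathcal F$ and, as in [20], believes that $S\subseteq\mathcal F_M$. Let it declare a scope $D\subseteq\mathcal F_M$ with its first report. Audit only $S\cap D$, and lower all scores by $1+\kappa$ if $S\not\subseteq D$. If $\kappa$ exceeds the threshold computed over subsets of $\mathcal F_M$, the developer declares $D=\mathcal F_M$ and $\Delta_t\le\mu(\mathcal F\setminus\mathcal F_M)$. If the deduction occurs and surprises it, the bound persists provided its revised belief about $S\cap\mathcal F_M$ still meets the threshold.

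## 4 Unavoidable Leakage under Short Reports

An itemized report can be long. One might instead ask for the overall score and check it against $S$. The developer would then inflate its claim until the check began to fail, and those failures would carry information. We now show that no design with short reports avoids this problem.

**Definition 4.1** ($\ell$-bit mechanism). *For $\ell\ge1$, an $\ell$-bit mechanism has scores in $[-1,1]$ and prompts the developer for at most $\ell$ bits in each round. Conversations are finite, and the evaluator's messages and scores range over countable sets.*

Such a mechanism may know $\mu$, $\Pi$ and $\beta$. It may ask adaptive questions, add noise, reveal or retire tasks, defer penalties and delist. Tasks that arrive over time independently of play are covered by counting them all in $n$.

**Theorem 4.2** (Variance–leakage law). *There is an absolute constant $C$ with the following property. Suppose $\max_f\mu(f)\le1/N$, let $\Pi$ be any prior, and let $L$ be the least positive integer with $\beta^L\le1/(4096n^2)$. For every $\ell$-bit mechanism there is a neutral environment with binary results in which the following holds. If $v\le1/3072$ and some best response satisfies $\mathbb E(r_t-u(\theta_t))^2\le v$ for all $t\le T$, then*
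$$T\le CL\,(n^2v+n)\qquad\text{or}\qquad \ell\ge\frac{N}{CL\,n^3(nv+1)}.$$

Here $L=1$ for a myopic developer, and $L=O(\log(2n)/(1-\beta))$ in general. So with short reports, no discount factor below one makes a benchmark permanent. The evaluator's stock of tasks must grow roughly as $\sqrt T$ or faster.

For myopic developers the bound is tight up to logarithms. Theorem 1.2 of [10] answers $T$ adaptive $[0,1]$-valued queries within $\alpha$, with probability $1-\gamma$, using
$$\big(\sqrt T/\alpha+1/\alpha^2\big)\,\mathrm{polylog}\big(2T/(\alpha\gamma)\big)$$
independent samples. That mechanism evaluates queries only on its sample. Draw $S$ from $\mu$ and set $\alpha^2=\gamma=v/2$. For $v\ge\mathrm{polylog}(n)/n$, it lasts $n^2v/\mathrm{polylog}(n)$ rounds with no reports.

When a benchmark wears out, it also stops rewarding improvement.

**Corollary 4.3** (Incentives vanish). *Let the developer be myopic, $\max_f\mu(f)\le1/N$, $0<\eta\le1$, $\ell\le\eta^3N/n^4$ and $T\ge n^2/\eta^2$. For every $\ell$-bit mechanism there is a neutral environment with the following property. In each round, there is a hidden improvement to the distribution of that round's model that raises expected social utility by at least $1/32$. Averaged over rounds $1,\dots,T$, this improvement raises the expected score by at most $O(\eta)$.*

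The proof splits the tasks into groups that rarely contain two secret tasks. A developer whose model fails on a whole group can pretend to have random results there. If this pretense is to cost anything, the transcript must react to the result on the group's secret task. The Hellinger inequality of [4] shows that the transcript must then react to that result under actual play as well. A short report cannot react to most tasks in a large group, so the reaction helps identify the secret one. Finally, a martingale argument bounds the total amount of such identification.

## 5 Report Length and Low Rank Latent Factor Structure

Together, Sections 3 and 4 determine the report length needed for permanence, up to a polynomial in $n$.

**Corollary 5.1** (Linear reports are necessary and sufficient). *Let $\mu$ be uniform on $N$ tasks known to the evaluator. Let $S$ be a uniform $n$-subset, where $n$ divides $N$, and suppose that results are binary and the developer is myopic. An $\ell$-bit mechanism with $\ell=(N/n)\lceil\log_2(n+1)\rceil$ gives exact scores and alignment forever in every environment. Keeping the mean squared error at most $1/3072$ forever in every environment requires $\ell=\Omega(N/n^4)$.*

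The lower bound uses models whose results cannot be compressed. In the latent factor model of [20], $f(\theta)=\sigma(z_f^\top\theta)$ with $\theta\in\mathbb R^d$. The developer can file the pairs $(\mu(f),z_f)$ once, with the right to amend them, and then send $d$ numbers per round. The evaluator expands these into a report and audits it. Truthful reports remain available, so Theorem 3.2(a) applies. In that model, any belief with full support therefore permits zero misalignment and zero variance without correction.

## 6 Discussion and Conclusion

With short reports, the tradeoff between variance and leakage holds for all mechanisms. With itemized reports, it disappears. An evaluator facing a better-informed developer can therefore gain more by requiring itemized failure reports than by any finite enlargement of its test set.

**Limitations.** The positive results assume that the developer knows its task-level results exactly, that the parties agree on task identities and weights, and that payoffs are linear in the score. Estimation error and rank-based prizes need further work. The lower bound is information-theoretic and uses an environment that reacts to the history. It does not cover tasks discovered by observing a model's deployment failures. The report length in Corollary 5.1 remains open between $N/n^4$ and about $N/n$. We have not optimized constants or run experiments.

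## A Proofs for Permanent Alignment via Audited Disclosure

Fix the random choices of the developer and the environment, which are independent of $S$. Consider the play that results if no audit ever fails. Let $A_t$ be the set of tasks understated in rounds $1,\dots,t$ of that play, with $A_0=\emptyset$. These sets do not depend on $S$.

**Lemma A.1** (Value of understatement). *For every strategy and environment,*
$$\mathbb E[r_t-u(\theta_t)]\le\mathbb E\big[m(A_t)\mu(A_t)-\kappa(1-m(A_t))\big].$$

*Proof.* If $S\cap A_t=\emptyset$, actual play agrees with the play above through round $t$. Each task is understated by at most its weight, so $r_t-u(\theta_t)\le\mu(A_t)$. Otherwise, actual play agrees with it until a task of $S$ is first understated, which happens by round $t$. Then $r_t-u(\theta_t)\le-\kappa$. The first case has probability $m(A_t)$. □

**Proof of Theorem 3.2.** (a) Since $\kappa>\kappa^*$, the bracket in Lemma A.1 is negative when $A_t\neq\emptyset$ and zero otherwise. Thus
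$$\mathbb Er_t\le\mathbb Eu(\theta_t)\le\mathbb E\max_{\Theta_t}u.$$
Equality holds throughout exactly when, almost surely, $A_t=\emptyset$, the report in round $t$ is truthful, and $\theta_t$ maximizes $u$.

If $\beta>0$ and the environment is neutral, the right side does not depend on the strategy. Truthful maximization attains it for all $t$ at once. The best responses are therefore exactly the strategies with equality for all $t$.

If $\beta=0$, use induction on $t$. After truthful reports the history is independent of $S$, so the belief is still $\Pi$. Conditional on the history and the menu, round $t$ is a first round with a fixed menu, and the same equality condition applies.

Truthful reports pass for every $S$, so play is the same for every $S$.

(b) Choose $A$ with $m(A)\mu(A)>\kappa(1-m(A))$. Let $\theta_A$ have result $1$ on $A$ and $0$ elsewhere, and let $\theta_\emptyset$ have result $0$ everywhere. Suppose a best response for $\{\theta_A\}$ gives score $\mu(A)$ almost surely. A developer holding $\theta_\emptyset$ can copy its messaging strategy. When $S\cap A=\emptyset$, the evaluator sees the same results and pays $\mu(A)$. Copying therefore earns at least $m(A)\mu(A)-\kappa(1-m(A))>0$. So no best response for $\{\theta_\emptyset\}$ gives score $0$ almost surely. □

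**Proof of Proposition 3.3.** Finiteness means that $m(A)<1$ for all nonempty $A$, which is equivalent to $\pi(f)>0$ for all $f$. Next,
$$1-m(A)\ge\frac{\mathbb E|S\cap A|}{n}=\frac1n\sum_{f\in A}\pi(f).\tag{1}$$
If $\pi\ge n\mu/\lambda$, each term defining $\kappa^*$ is thus at most $\lambda m(A)<\lambda$. For independent draws,
$$m(A)\le(1-\mu(A)/\lambda)^n\le\frac1{1+n\mu(A)/\lambda},$$
which rearranges to the last claim. □

**Proof of Theorem 3.4.** Write $\delta=\delta(\Pi)$ and follow the play in which no audit fails. Assume inductively that $m(A_{t-1})>0$. The belief in round $t$ is then $\Pi$ conditioned on $S\cap A_{t-1}=\emptyset$.

For any $\theta\in\Theta_t$, the developer can report $0$ on $A_{t-1}$ and the truth elsewhere. This surely passes and pays some $g(\theta)\ge u(\theta)$. Its actual report passes with probability $s_t=m(A_t)/m(A_{t-1})$ and claims a score $c_t\le g(\theta_t)+a_t$, where $a_t=\mu(A_t\setminus A_{t-1})$. Optimality gives
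$$s_t(c_t+2)\ge g(\theta)+2\qquad\text{for all }\theta\in\Theta_t.$$
Since $s_t\le1$, we get $c_t\ge\max_{\Theta_t}u$. Taking $\theta=\theta_t$ gives $s_t\ge2/(2+a_t)\ge e^{-a_t/2}$.

Multiplying over rounds yields $m(A_t)\ge e^{-\mu(A_t)/2}>0$, so $1-m(A_t)\le\mu(A_t)/2$. By the definition of $\delta$, we have $\mu(A_t)\le\delta+\mu(A_t)/2$. Hence $\mu(A_t)\le2\delta$ and $m(A_t)\ge1-\delta$ for all $t$. The sets $A_t$ increase, and $c_t\le u(\theta_t)+\mu(A_t)$. This proves the first claim.

For the converse, let $A$ attain $\delta$. A developer whose model has result $0$ on $A$ and $1$ elsewhere can copy the best response for the perfect model. The optimal expected score of the perfect model thus exceeds its own by at most $1-m(A)$. The two utilities differ by $\mu(A)$, so one of the expected scores is off by at least $\delta/2$. The total variation bound follows from (1). □

**Proof of Remark 3.5.** In Lemma A.1, replace $u$ by
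$$u_M(\theta)=1-\sum_{f\in\mathcal F_M}\mu(f)(1-f(\theta))$$
and enlarge $A_t$ by $\mathcal F_M\setminus D$. If $S$ meets the enlarged set, the score is at most $-\kappa$, so the lemma still holds. The proof of Theorem 3.2(a) then gives $D=\mathcal F_M$ and maximization of $u_M$. A constant deduction changes no later incentive. Finally, $0\le u_M-u\le\mu(\mathcal F\setminus\mathcal F_M)$. □

## B Proofs for Unavoidable Leakage and Report Length

### B.1 Two Hellinger inequalities

For distributions on a countable set, let $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This is a metric, $d^2$ is jointly convex, and $d^2(P,Q)\le\mathrm{KL}(P\|Q)$. Information is measured in nats. Part (ii) below is from [4].

**Lemma B.1.** *(i) If $|g|\le2$, then*
$$\mathbb E_Pg-\mathbb E_Qg\le2\sqrt{\mathbb E_Pg^2}\;d(P,Q)+2d^2(P,Q).$$

*(ii) If four probability distributions have the form $P^{ab}(z)=\alpha_a(z)e_b(z)$, with $a,b\in\{0,1\}$ and nonnegative factors, then*
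$$d^2(P^{11},P^{10})\le2d^2(P^{11},P^{00}).$$

*Proof.* For (i), write $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$ and apply Cauchy–Schwarz. For (ii),
$$\begin{aligned}d^2(P^{11},P^{10})+d^2(P^{01},P^{00})&=4-2\sum_z(\alpha_0+\alpha_1)\sqrt{e_0e_1}\\&\le4-4\sum_z\sqrt{\alpha_0\alpha_1e_0e_1}=2d^2(P^{11},P^{00}).\qquad\square\end{aligned}$$

### B.2 The environment

Fix an integer $G\ge1$. Choose a partition of $\mathcal F$ into groups $\mathcal F_1,\dots,\mathcal F_G$, possibly empty, such that
$$\sum_j\Pi(|S\cap\mathcal F_j|\ge2)\le\frac{n^2}{2G}.\tag{2}$$
One exists, because assigning tasks to groups independently and uniformly puts each pair together with probability $1/G$.

Divide time into blocks of $L$ rounds, and let $H$ be the history at the start of a block. The posterior of $S$ given $H$ does not depend on the developer's strategy, since the probabilities of the developer's own moves cancel in Bayes' rule. Call $f$ *exposed* if $\Pr(f\in S\mid H)>4n\mu(f)$, and *live* otherwise. Inclusion probabilities sum to at most $n$, so the live tasks have $\mu$-mass at least $3/4$.

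The environment privately draws $q$ uniformly from $[1/2,1]$ and marks each group *learned* independently with probability $q$. Given the marks, it draws $x\in\{0,1\}^{\mathcal F}$ with independent coordinates:
$$\Pr(x_f=1)=\begin{cases}1/2&\text{if $f$ is live and its group is learned,}\\0&\text{if $f$ is live and its group is not learned,}\\3/8&\text{if $f$ is exposed.}\end{cases}$$

In every round of the block, the menu is the single model with results $x$. Given $H$, the pair $(q,x)$ is independent of $S$ and of the evaluator's private state. Since $\mathbb E[u(x)\mid H]=3/8$, the environment is neutral. Also $\mathrm{Var}(q)=1/48$, and
$$48\,\mathrm{Cov}(u(x),q)=\tfrac12\,\mathbb E\,\mu(\text{live tasks})\ge\tfrac38.\tag{3}$$

Fix a best response. Let $Z$ be the block's transcript of messages and scores. For a block starting in round $t$, define
$$R=\frac{\sum_{i=0}^{L-1}\beta^ir_{t+i}}{\sum_{i=0}^{L-1}\beta^i},\qquad s=48\,\mathrm{Cov}(R,q),\qquad\varepsilon=\frac{2\beta^L}{1-\beta^L}.$$
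Thus $s$ is the regression slope of the score on the quality parameter $q$.

Discounted scores after the block can change by at most $2\beta^L/(1-\beta)$. Every $x$ has positive probability given $H$. Hence, given $H$ and $x$, no deviation raises the conditional expectation of $R$ by more than $\varepsilon$.

### B.3 The total incentive a benchmark can provide

**Proposition B.2** (Incentive budget). *Let $\bar s$ and $\bar v$ be the averages of $s$ and $\mathbb E(R-u(x))^2$ over the first $K$ blocks. Then*
$$\bar s\le\frac32\left[\sqrt{\Big(16n\bar v+\frac nN\Big)\Gamma}+2\Gamma+\frac{n^2}G+G\varepsilon\right],\qquad\Gamma=\frac{48n}K+\frac{36n(GL\ell+n)}N.$$

*Proof.* In Steps 1–3 we fix one block and condition throughout on $H$.

**Step 1: The slope is a sum of rewards for single groups.** Let $V(x)=\mathbb E[R\mid x]$, and let $\Lambda_j$ be the set of live tasks in group $j$. When discussing group $j$, write $x=(\xi,w)$, where $\xi$ is the restriction to $\Lambda_j$ and $w$ is the rest. The symbol $\mathbb E_\xi$ averages over *uniform* $\xi$, and $\mathbb E_w$ averages over the environment's law of $w$. Put
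$$D_j(w)=\mathbb E_\xi V(\xi,w)-V(0,w).$$

Let $W(q)=\mathbb E[R\mid q]$. The groups are marked independently, so the product rule gives $W'(q)=\sum_j\mathbb E[D_j(w)\mid q]$. With $\psi(q)=(q-\frac12)(1-q)\in[0,\frac1{16}]$, integration by parts gives
$$48\,\mathrm{Cov}(R,q)=96\int_{1/2}^1(q-\tfrac34)W(q)\,dq=24\,\mathbb E[\psi(q)W'(q)]\le\frac32\sum_j\mathbb E_w[D_j(w)]_+.\tag{4}$$

**Step 2: Rewards require sensitivity.** Fix $j$ and $w$. For $f\in\mathcal F_j$, let $E_f$ be the event $S\cap\mathcal F_j=\{f\}$, and let $p_f=\Pr(E_f)$. Across all groups, at most $n$ of these events occur, so $\sum_fp_f\le n$. Terms with $p_f=0$ are omitted below.

For $f\in\Lambda_j$ and $a,b\in\{0,1\}$, let $P_f^{ab}$ be the law of $Z$ in the following experiment.

- The evaluator's set and private state are drawn conditional on $E_f$. It sees result $b$ on $f$ and results $w$ on its other tasks.
- Independently, the developer draws a uniform $\xi$ conditional on $\xi_f=a$. It sends messages as its strategy prescribes for the model $(\xi,w)$.

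The probability of a transcript is the product of a factor for the developer's moves and a factor for the evaluator's moves. Averaging over their independent private draws preserves this form. So $P_f^{ab}(z)=\alpha_a(z)e_b(z)$, as Lemma B.1(ii) requires.

A developer holding $(0,w)$ can draw a uniform $\xi$ and behave throughout the block as though it held $(\xi,w)$. Compare this imitation with really holding $(\xi,w)$.

- If $S\cap\Lambda_j=\emptyset$, the two transcripts have the same law.
- If $|S\cap\mathcal F_j|\ge2$, the expected values of $R$ differ by at most $2$.
- Otherwise $E_f$ occurs for some $f\in\Lambda_j$. The real law is $(P_f^{11}+P_f^{00})/2$ and the imitation law is $(P_f^{10}+P_f^{00})/2$.

Imitation gains at most $\varepsilon$. Writing $\chi_j=\Pr(|S\cap\mathcal F_j|\ge2)$, we obtain
$$D_j(w)\le\frac12\sum_{f\in\Lambda_j}p_f\big(\mathbb E_{P_f^{11}}R-\mathbb E_{P_f^{10}}R\big)+2\chi_j+\varepsilon.$$

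Define the following functions of $w$:
$$\bar u=\mathbb E_\xi u(\xi,w),\qquad\sigma_f^2=\mathbb E_{P_f^{11}}(R-\bar u)^2,\qquad d_f=d(P_f^{11},P_f^{00}).$$
Both parts of Lemma B.1, with $g=R-\bar u$, give
$$[D_j(w)]_+\le\sum_{f\in\Lambda_j}p_f\big(\sqrt2\,\sigma_fd_f+2d_f^2\big)+2\chi_j+\varepsilon.\tag{5}$$

We next bound $\sigma_f$. For a live task, $x_f=1$ implies that its group is learned. Hence $P_f^{11}$ is the actual law of $Z$ given $E_f$, $w$ and $x_f=1$. Under this conditioning,
$$\mathbb E(u(x)-\bar u)^2=\frac14\sum_{f'\in\Lambda_j}\mu(f')^2\le\frac1{4N}.$$
Moreover, $\Pr(x_f=1\mid w,E_f)\ge1/4$. Using $(R-\bar u)^2\le2(R-u(x))^2+2(u(x)-\bar u)^2$, we get
$$p_f\,\mathbb E_w\sigma_f^2\le8\,\mathbb E\big[(R-u(x))^2\mathbf 1_{E_f}\big]+\frac{p_f}{2N}.$$
Summing over all live tasks gives
$$\sum_{f\text{ live}}p_f\,\mathbb E_w\sigma_f^2\le8n\,\mathbb E(R-u(x))^2+\frac n{2N}.\tag{6}$$

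**Step 3: Sensitivity requires leakage or a long report.** Let $P_x$ be the actual law of $Z$ given $x$, and $P_{x,f}$ its law given $x$ and $E_f$. Let $p'_f=\Pr(E_f\mid x,Z)$. This is the value of $p_f$ at the start of the next block. Bayes' rule gives $p_fP_{x,f}(z)=p'_fP_x(z)$, so
$$p_f\,d^2(P_{x,f},P_x)=\mathbb E\Big[\big(\sqrt{p'_f}-\sqrt{p_f}\big)^2\,\Big|\,x\Big].\tag{7}$$

Fix $j$ and $w$ again, and let $Q_f^a=\mathbb E_\xi[P_x\mid\xi_f=a]$. Note that $P_f^{aa}=\mathbb E_\xi[P_{x,f}\mid\xi_f=a]$. The triangle inequality and joint convexity give
$$\begin{aligned}d_f^2&\le3\big[d^2(P_f^{11},Q_f^1)+d^2(P_f^{00},Q_f^0)+d^2(Q_f^1,Q_f^0)\big]\\&\le6\,\mathbb E_\xi d^2(P_{x,f},P_x)+3d^2(Q_f^1,Q_f^0).\end{aligned}\tag{8}$$

To bound the last term, let $\xi$ be uniform and $Z\sim P_{(\xi,w)}$. Comparing $Q_f^1$ and $Q_f^0$ with their average and using $d^2\le\mathrm{KL}$ gives $d^2(Q_f^1,Q_f^0)\le4I(\xi_f;Z)$. The coordinates of $\xi$ are independent, so $\sum_{f\in\Lambda_j}I(\xi_f;Z)\le I(\xi;Z)$.

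Let $\omega$ consist of $S$, the evaluator's private state and its coins. It is independent of $\xi$. Given $\omega$, the transcript is determined by $\xi$ on $S\cap\Lambda_j$ and by the developer's bits, padded to length $L\ell$. Therefore
$$I(\xi;Z)\le I(\xi;Z\mid\omega)\le\big(L\ell+\mathbb E|S\cap\Lambda_j|\big)\ln2.$$

Now multiply (8) by $p_f$, average over $w$, and sum over all live tasks. For the first term use (7). Given $w$, the actual law of $\xi$ dominates half the uniform law, so passing to the actual law costs a factor $2$. For the second term use $p_f\le4n\mu(f)\le4n/N$ and $48\ln2<36$. The result is
$$\sum_{f\text{ live}}p_f\,\mathbb E_wd_f^2\le12\sum_{f\text{ live}}\mathbb E\big(\sqrt{p'_f}-\sqrt{p_f}\big)^2+\frac{36n(GL\ell+n)}N.\tag{9}$$

**Step 4: Total leakage is bounded.** Let $H_k$ be the history at the start of block $k$, and let $p_{f,k}=\Pr(E_f\mid H_k)$. This is a martingale in $k$. By Jensen's inequality,
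$$b_{f,k}:=\sqrt{p_{f,k}}-\mathbb E\big[\sqrt{p_{f,k+1}}\mid H_k\big]\ge0.$$
Telescoping gives $\sum_k\mathbb Eb_{f,k}\le\mathbb E\sqrt{p_{f,1}}$. The martingale property also gives
$$\mathbb E\big[(\sqrt{p_{f,k+1}}-\sqrt{p_{f,k}})^2\mid H_k\big]=2\sqrt{p_{f,k}}\;b_{f,k}.$$
When $f$ is live in block $k$, this is at most $4\sqrt{n\mu(f)}\,b_{f,k}$. Hence, by Cauchy–Schwarz and $\sum_fp_{f,1}\le n$,
$$\sum_k\mathbb E\sum_{f\text{ live in block }k}\big(\sqrt{p_{f,k+1}}-\sqrt{p_{f,k}}\big)^2\le4\sqrt n\;\mathbb E\sum_f\sqrt{\mu(f)p_{f,1}}\le4n.$$

So the left side of (9), averaged over histories and over the first $K$ blocks, is at most $\Gamma$.

Finally, substitute (5) into (4) and take the same average. Since $q$ is independent of $H$, the left side becomes $\bar s$. Apply Cauchy–Schwarz to the terms $p_f\sigma_fd_f$, jointly over $k$, $H$, $f$ and $w$, and use (6). Bound the terms $\chi_j$ by (2). This gives the stated inequality. □

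### B.4 Consequences

**Proof of Theorem 4.2.** We may assume $T\ge L$ and $N\ge n$, since otherwise one of the two conclusions is immediate. Take $G=32n^2$ and $K=\lfloor T/L\rfloor$. Then $n^2/G=1/32$ and $G\varepsilon\le4G\beta^L\le1/32$.

The model is constant within a block, so Jensen's inequality gives $\mathbb E(R-u(x))^2\le v$ in each of the first $K$ blocks. By (3) and Cauchy–Schwarz, each of these blocks has
$$s\ge\tfrac38-\sqrt{48v}\ge\tfrac14.$$
Proposition B.2 now gives
$$\sqrt{16(nv+1)\Gamma}+2\Gamma\ge\tfrac16-\tfrac1{16}>\tfrac1{10}.$$
One of the two terms on the left is at least $1/20$. In either case,
$$\frac1{6400(nv+1)}\le\Gamma\le\frac{48n}K+\frac{36\cdot33\,n^3L\ell}N.$$
One of the two terms on the right is at least half the left side. If it is the first, then $T\le2KL=O(L(n^2v+n))$. If it is the second, then $\ell=\Omega\big(N/(Ln^3(nv+1))\big)$. □

**Proof of Corollary 4.3.** Here $L=1$, $\varepsilon=0$, $\bar v\le4$ and $N\ge n$. Take $G=\lceil n^2/\eta\rceil$ and $K=T$. Then $\Gamma=O(\eta^2/n)$, and Proposition B.2 gives $\bar s\le O(\eta)$.

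The improvement multiplies the density of $q$ in the given round by $1+4(q-\frac34)$, which is nonnegative and has mean $1$. By (3), it raises expected utility by $4\,\mathrm{Cov}(u(x),q)\ge1/32$. The developer's messages are already optimal for each $x$. So the improvement raises the expected score by $4\,\mathrm{Cov}(R,q)=s/12$, whose average over rounds is $\bar s/12$. □

**Proof of Corollary 5.1.** The lower bound is Theorem 4.2 with $T\to\infty$.

For the upper bound, the evaluator announces a uniformly random unordered partition of $\mathcal F$ into sets of size $n$, conditioned on $S$ being one of the parts. Given the announcement, each part is equally likely to be $S$. Treat each part as a single task of weight $n/N$, whose result is the average result on that part. The developer reports the number of failures in each part, using $(N/n)\lceil\log_2(n+1)\rceil$ bits.

In this game there is one secret task, and its inclusion probabilities equal the social weights. Proposition 3.3 gives $\kappa^*<1$, so Theorem 3.2(a) applies with $\kappa=1$. □
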